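# Re-HOP: Harness Evaluation Without Nuisance Rates, and the Optimal Number of Reruns

Claude

*Autonomous unpublished manuscript*

## Abstract

HOP (Anonymous, 2027) evaluates the configurations of an agent harness with a cross-fitted orthogonal score. Its central limit theorem requires nuisance errors of order $o(n^{-1/4})$. We remove this requirement when logged tasks can be run again. Our estimator, **Re-HOP**, is exactly unbiased for arbitrary nuisance fits. If the fits are consistent, however slowly, it has HOP's limiting distribution and uses only $o_P(n)$ additional runs. We also determine how many reruns are needed. With error $\epsilon$ in the outcome model, total nuisance error $\delta$, and $r\le n$ adaptively allocated reruns, the minimax error is of order

$$
\frac1{\sqrt n}+\min\left\{\epsilon\delta,\ \frac{\delta+\epsilon\sqrt{\log(e/\epsilon)}}{\sqrt r}\right\}.
$$

The upper and lower bounds match, including the logarithm. For a common nuisance rate $\epsilon_n\ge n^{-1/4}$ tending to zero, oracle inference is possible if and only if $r_n\gg n\epsilon_n^2\log(1/\epsilon_n)$. Re-HOP reaches this threshold without knowing $\epsilon_n$.

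## 1 Introduction

Choosing a harness for a language-model agent requires estimates of reward, cost and latency, often for configurations that were never run. HOP (Anonymous, 2027) obtains them from a model that is parametric in the configuration and nonparametric in the task. Its main result, Theorem 3.3, proves that these estimates are asymptotically normal.

That theorem assumes that two functions of the task are learned faster than $n^{-1/4}$. Tasks are unstructured text, represented in HOP's experiments by 768-dimensional embeddings, so this rate is hard to justify. It also cannot be weakened if each task is run once and the learner is known only through its error (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). Agent tasks, however, can be repeated. HOP's own experiments execute each sampled task ten times. We therefore ask: *how many reruns replace the rate assumption?*

We answer this question with **Re-HOP**, which keeps HOP's score and estimates its bias from sequentially allocated reruns. Our contributions are the following.

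- *Inference from consistency alone.* The conclusion of HOP's Theorem 3.3 holds, with the same variance and $n(1+o_P(1))$ runs in total, for any consistent learner (Theorem 3.2). For Euclidean contexts, a single procedure achieves this for all measurable nuisance functions in the model (Corollary 3.3).
- *A sharp trade-off.* We find the minimax error for every rerun budget $r\le n$, and a necessary and sufficient condition for oracle inference (Theorem 3.5). HOP's rate assumption is the case $r=0$.
- *An unavoidable logarithm.* A bound on mean squared error leaves open the scale at which the learner errs. We prove a stopping-time inequality showing that no adaptive design can cover all scales for the price of one (Lemmas A.4 and A.5).

Besides access to reruns, we add one identification condition to HOP's assumptions. It holds automatically for the links that HOP uses.

## 2 Related Work

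**Orthogonal estimation.** HOP's score follows Farrell et al. (2020) and Ye et al. (2025), and its analysis follows Chernozhukov et al. (2018). Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) prove that first-order debiasing is minimax optimal when only the errors of the nuisance fits are known. We adopt their formulation, and the case $r=0$ of our lower bound is theirs in substance. Priors with correlated signs are standard in this literature (Robins et al., 2009).

**Going below $n^{-1/4}$.** Higher-order influence functions weaken the rate requirement under smoothness (Robins et al., 2008; Liu et al., 2017; Zhang et al., 2026). Chernozhukov & Shi (2026) remove higher-order bias for nonlinear functionals of a regression when a learned working space captures its error. Gu et al. (2026) and Gu (2026) use the learner's function class, with separate bounds on approximation and stochastic error. These results need no reruns, but each requires quantitative control of an approximation or estimation error. Ours requires none. Bonhomme et al. (2024) use repeated observations of a unit for higher-order orthogonalization in likelihood models.

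**Nested simulation and adaptive sampling.** With reruns, the target is a nested expectation. Randomized multilevel Monte Carlo estimates such quantities without bias (Rhee & Glynn, 2015; Blanchet & Glynn, 2015), and our equation (5) is a clipped version of the Blanchet–Glynn estimator. Used alone, it spends order $n$ reruns and adds first-order variance. Adaptive inner sampling is studied by Broadie et al. (2011) and Giles & Haji-Ali (2019). The preprint *Where curvature matters* (2026) shows that the costs of many scales of an outer function can accumulate.

The closest technical work is Lee & Valiant (2021), who estimate the fraction of positive coins in a population with a gap between positive and negative biases. From them we take early abandonment of uninformative units, a pilot stage, and the reduction of adaptive lower bounds to one unit. Our problem has no gap, and its many scales come from an $L^2$ constraint on the learner. To our knowledge, the screening rule, the matching multiscale lower bound, and the resulting threshold for oracle inference are new.

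## 3 Method and Theory

### 3.1 Problem Setting

Fix one outcome metric and a configuration space $\mathcal X\subseteq\{0,1\}^d$. The log $\mathcal D$ contains $n\ge2$ i.i.d. runs $W_i=(S_i,X_i,Y_i)$. The context $S$ has law $P_0$, and $\nu(a\mid s)=\Pr(X=a\mid S=s)$ may be unknown. For a known link $G$ and an unknown $\theta^*:\mathcal S\to\mathbb R^p$, the model and target are

$$
Y=G(X,\theta^*(S))+U,\qquad \mathbb E[U\mid X,S]=0,\qquad \mu(x)=\mathbb E\,G(x,\theta^*(S)).\tag{1}
$$

Define

$$
\mathcal I(\nu,t)=2\sum_a\nu_aG_\theta(a,t)G_\theta(a,t)^\top,\qquad \Lambda^*(s)=\mathcal I(\nu(\cdot\mid s),\theta^*(s)),
$$

and let $\eta^*=(\theta^*,\Lambda^*)$. HOP's score at $\eta=(\theta,\Lambda)$ is

$$
\psi(W;\eta,x)=G(x,\theta(S))+2G_\theta(x,\theta(S))^\top\Lambda(S)^{-1}G_\theta(X,\theta(S))\{Y-G(X,\theta(S))\}.\tag{2}
$$

Its limiting variance is $\sigma_x^2=\operatorname{Var}\psi(W;\eta^*,x)$.

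Split the log into a fixed number of folds of nearly equal size. Let $\hat\eta_i=(\hat\theta_i,\hat\Lambda_i)$ be the fit trained without the fold containing $i$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the $L^2(P_0)$ norm.

A **rerun** of task $i$ is a fresh draw of $(X,Y)$ from its conditional law given $S=S_i$. In other words, the task is resubmitted to the system that produced the log. No untested configuration is executed. We denote the total number of reruns by $R$.

### 3.2 Challenges

Three difficulties shape the design.

1. *Short replications are too noisy.* The bias of (2) is quadratic in the nuisance errors. A product of two independent residuals estimates a quadratic term, but its variance is of order one. Reruns spent in pairs therefore cannot be a negligible part of the budget.
2. *The error may lie at any scale.* An $L^2$ error of $\epsilon$ permits errors of size $t$ on a fraction $\epsilon^2/t^2$ of the tasks, for any $t\in[\epsilon,1]$. Rare large errors call for many tasks, while widespread small errors call for many runs per task.
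3. *The size of the error is unknown.* It must be estimated within the same budget.

### 3.3 A Rerun Framework for Harness Evaluation

**Representation.** Encode a run by

$$
Z=\big(\mathbf 1\{X=a\},\,Y\mathbf 1\{X=a\}\big)_{a\in\mathcal X},\qquad z(s)=\mathbb E[Z\mid S=s],
$$

and write points of this space as $(\nu,y)$. At a task where the nuisance value is $\eta=(t,\Lambda)$, the score equals $\Psi_{x,\eta}(Z)$ for the affine map

$$
\Psi_{x,\eta}(\nu,y)=G(x,t)+\sum_ab_a(\eta)\{y_a-\nu_aG(a,t)\},\qquad b_a(\eta)=2G_\theta(x,t)^\top\Lambda^{-1}G_\theta(a,t).
$$

Lemma A.1 constructs a known $C^2$ function $\Phi_x$ with $\Phi_x(z(s))=G(x,\theta^*(s))$. It is the least-squares prediction for $x$, multiplied by a smooth cutoff. Set

$$
f_{x,\eta}=\Phi_x-\Psi_{x,\eta}.\tag{3}
$$

Then $f_{x,\eta}(z(s))$ is exactly the correction that the score needs at task $s$. To detect tasks where it may be large, we use two affine diagnostics:

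$$
V_{1,\eta}(\nu,y)=\big(y_a-\nu_aG(a,t)\big)_a,\qquad V_{2,\eta}(\nu,y)=\big(V_{1,\eta}(\nu,y),\ \mathcal I(\nu,t)-\Lambda\big).\tag{4}
$$

Write $f_{x,i},V_{1,i},V_{2,i}$ for these maps at $\eta=\hat\eta_i(S_i)$.

**Evaluation.** We first construct an unbiased estimate of $f(z(s))$ for one task. Let $\bar Z_k$ be the average of $Z$ over $k$ reruns, with $Y$ clipped to $[-\sqrt k,\sqrt k]$. From $2k$ reruns, compute $\bar Z_{2k}$, and compute $\bar Z_k'$ and $\bar Z_k''$ from the two halves. Define

$$
\Delta_k=f(\bar Z_{2k})-\tfrac12\{f(\bar Z_k')+f(\bar Z_k'')\},\qquad \Xi_K=f(\bar Z_K)+\frac{\Delta_{2^lK}}{\mathsf p_l}.\tag{5}
$$

The two terms of $\Xi_K$ use separate reruns. The level $l\ge0$ is drawn with probability $\mathsf p_l=(1-2^{-\beta})2^{-\beta l}$, where $\beta=(q+2)/4$ and $q$ is the moment order in Assumption 3.1.

Computing $\Xi_K$ costs order $K$ reruns. Algorithm 1 screens a task before paying this cost, and corrects for the screening with a Horvitz–Thompson (1952) weight.

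> **Algorithm 1: $\mathrm{Audit}_i(f,V,\lambda,J)$**
>
> 1. Set $K=2^J$ and $\pi_0=1$. Draw $\xi$ uniformly from $(0,1)$.
> 2. For $j=0,\dots,J-1$:
>    - If $\xi>\lambda\pi_j$, return $0$.
>    - Rerun task $i$ a further $2^j$ times. Let $\bar V^{(j)}$ be the mean of $V(Z)$ in this batch.
>    - Set $\pi_{j+1}=\min\big\{\pi_j,\ K^{-1}+J^{-1}(|\bar V^{(j)}|^2+2^{-j})\big\}$.
> 3. If $\xi>\lambda\pi_J$, return $0$. Otherwise compute $\Xi_K$ from fresh reruns and return $\Xi_K/(\lambda\pi_J)$.

To tune the audit, define for $\lambda,\epsilon,\delta\in(0,1]$

$$
J(\lambda)=\big\lceil\log_2\{2\lambda^{-1}\log(e/\lambda)\}\big\rceil,\qquad \omega(\epsilon,\delta)=\delta^2+\epsilon^2\log(e/\epsilon^2).
$$

Fix a nondecreasing function $\kappa:(0,\infty)\to(0,1]$ with $\kappa(1)=1$ and $\kappa(u)/u$ nonincreasing. We require $\kappa(u)\to0$ and $\kappa(u)/u\to\infty$ as $u\downarrow0$. The divergence may be as slow as desired. One choice on $(0,1]$ is $\kappa(u)=u\log\log(e^e/u)$.

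> **Algorithm 2: Re-HOP**
>
> 1. Compute the cross-fitted nuisances $\hat\eta_i$.
> 2. Set $\lambda_0=n^{-1/2}\log n$. For $k=1,2$, compute
> $$\tilde u_k=\frac1n\sum_i\mathrm{Audit}_i\big(|V_{k,i}|^2,V_{k,i},\lambda_0,J(\lambda_0)\big).$$
> Let $\hat u_k$ be $\tilde u_k$ clipped to $[n^{-1/2},1]$.
> 3. Set $\hat\lambda=\kappa\big(\omega(\sqrt{\hat u_1},\sqrt{\hat u_2})\big)$.
> 4. With fresh randomness, compute $D_i(x)=\mathrm{Audit}_i(f_{x,i},V_{2,i},\hat\lambda,J(\hat\lambda))$.
> 5. Return the sample mean $\tilde\mu(x)$ and sample variance $\tilde\sigma_x^2$ of the corrected scores $\psi(W_i;\hat\eta_i,x)+D_i(x)$.

**Optimization.** The sampling decisions do not depend on $x$, so one set of reruns serves every configuration. The estimates $\tilde\mu(x)$ can be passed directly to HOP's constrained selection problem.

### 3.4 Theoretical Performance Guarantees

We keep HOP's labels for its conditions. Its rate condition (A4) is absent.

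**Assumption 3.1 (Regularity Conditions).** *The following hold for $P_0$-almost every $s$.*

- **(A1) Sampling.** *The logged runs are i.i.d. and satisfy (1).*
- **(A2) Nuisance range.** *$\eta^*(s)$ lies in $\mathcal N=\mathcal B\times\{\Lambda=\Lambda^\top:\underline cI\preceq\Lambda\preceq\bar cI\}$, where $\mathcal B$ is compact and convex and $\underline c>0$. The fits also take values in $\mathcal N$.*
- **(A3) Link.** *Each $G(a,\cdot)$ is $C^3$ near $\mathcal B$.*
- **(A5) Moments.** *$\mathbb E[|U|^q\mid S=s]\le C_U$ for some $q\in(2,4]$.*
- **(I) Identification.** *For a constant $c_I>0$ and all $t\in\mathcal B$,*
$$\sum_a\nu(a\mid s)\{G(a,t)-G(a,\theta^*(s))\}^2\ge c_I|t-\theta^*(s)|^2.$$

Projecting a fit onto $\mathcal N$ does not increase its error, and taking $q\le4$ loses no generality. The algorithm uses $G$, $\mathcal N$, $c_I$ and $q$.

Condition (I) follows from (A2) whenever $G(a,t)=g(\varphi(a)^\top t)$ with $g'>0$. By the mean value theorem, one can take $c_I=\frac12\underline c(\min g'/\max g')^2$, with extrema over the relevant compact range. This covers HOP's exponential, sigmoid and identity links.

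**Theorem 3.2 (Asymptotic Normality Without Nuisance Rates).** *Under Assumption 3.1, Algorithm 2 has the following properties for every $x\in\mathcal X$.*

*(a) For arbitrary fits, $\mathbb E\tilde\mu(x)=\mu(x)$, $\tilde\mu(x)-\mu(x)=O_P(n^{-1/2})$, and $R=O_P(n)$.*

*(b) If $\max_i\|\hat\eta_i-\eta^*\|\to0$ in probability, then $R=o_P(n)$ and*

$$
\tilde\mu(x)=\frac1n\sum_{i=1}^n\psi(W_i;\eta^*,x)+o_P(n^{-1/2}).\tag{6}
$$

*Moreover,*

$$
\sqrt{n+R}\,\{\tilde\mu(x)-\mu(x)\}\xrightarrow{d}N(0,\sigma_x^2),\qquad \tilde\sigma_x^2\xrightarrow{p}\sigma_x^2.
$$

*(c) Suppose $\max_i\|\hat\theta_i-\theta^*\|=O_P(\epsilon_n)$ and $\max_i\|\hat\eta_i-\eta^*\|=O_P(\delta_n)$, where $n^{-1/4}\le\epsilon_n\le\delta_n\le1$. Then*

$$
R=O_P\big(n\,\kappa(\omega(\epsilon_n,\delta_n))\big).
$$

The normalization in (b) counts every run. When $\sigma_x^2>0$, the usual Wald interval is asymptotically valid. Under HOP's Assumptions A.3 and A.4, $\sigma_x^2$ is also the efficiency bound of the single-run model. As an example, a learner with error $n^{-1/10}$ needs $n^{4/5}\log n$ reruns, times an arbitrarily slowly growing factor.

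Since consistency is available without smoothness, the assumption on the learner can be removed altogether.

**Corollary 3.3 (No Assumption on Learnability).** *Let $\mathcal S$ be a subset of a Euclidean space. There is one choice of learner for which the conclusions of Theorem 3.2(b) hold under every law satisfying Assumption 3.1.*

We next show that the number of reruns is optimal. Fix a nonrandom fit $\eta^0=(\theta^0,\Lambda^0)$. Let $\mathcal P(\epsilon,\delta)$ contain the laws that satisfy Assumption 3.1 and

$$
\|\theta^*-\theta^0\|\le\epsilon,\qquad\|\eta^*-\eta^0\|\le\delta.
$$

An *$r$-procedure* reads the log and chooses reruns sequentially, using all past observations and private randomness. It must satisfy $\mathbb E_PR\le r$ throughout the class. Define

$$
\rho(\epsilon,\delta,r)=\min\big\{\epsilon\delta,\ \sqrt{\omega(\epsilon,\delta)/r}\big\},\qquad\rho(\epsilon,\delta,0)=\epsilon\delta.
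$$

**Assumption 3.4 (Reference Point for Lower Bounds).** *We have $\mathcal S=[0,1]$ and $p\ge2$. The fit is constant, with $\theta^0$ interior to $\mathcal B$, $G_\theta(x,\theta^0)\ne0$, and $\Lambda^0=\mathcal I(\nu^0,\theta^0)$. The support $\mathcal A$ of $\nu^0$ has $p$ elements. Conditions (A2) and (I) hold for all $(\nu,\theta)$ near $(\nu^0,\theta^0)$ with $\nu$ supported on $\mathcal A$. Finally, the values $G(a,\theta^0)$, $a\in\mathcal A$, lie in an interval $(\underline y,\bar y)$ with $(\bar y-\underline y)^q\le C_U$.*

This covers the design with $d+1$ configurations in HOP's Proposition A.1, provided the constants leave some slack. Near $\theta^0$, define the *extrapolation map* $\phi$ by $G(x,t)=\phi\big((G(a,t))_{a\in\mathcal A}\big)$.

**Theorem 3.5 (Optimal Number of Reruns).** *Suppose Assumption 3.4 holds, $n^{-1/2}\le\epsilon\le\delta\le1$, and $0\le r\le n$.*

*(a) With constants independent of $n,r,\epsilon,\delta$,*

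$$
\inf_{r\text{-procedures}}\ \sup_{P\in\mathcal P(\epsilon,\delta)}\big(\mathbb E_P\{\check\mu-\mu(x)\}^2\big)^{1/2}\asymp n^{-1/2}+\rho(\epsilon,\delta,r),
$$

*where $\check\mu$ is the procedure's output.*

*(b) Along sequences with $\delta_n\to0$, some $r_n$-procedures satisfy (6) uniformly over $\mathcal P(\epsilon_n,\delta_n)$ if and only if $\sqrt n\,\rho(\epsilon_n,\delta_n,r_n)\to0$.*

*(c) Suppose $\nabla^2\phi\ne0$ at the reference point and $\delta=\epsilon$. Then (a) and (b) remain true when $\nu=\nu^0$ is known, even if the procedure chooses a configuration in $\mathcal A$ for each rerun.*

*The upper bounds hold for every context space and every fixed fit, without Assumption 3.4.*

For a common rate $\epsilon_n=\delta_n\to0$, the condition in (b) reads

$$
\min\left\{n\epsilon_n^4,\ \frac{n\epsilon_n^2\log(1/\epsilon_n)}{r_n}\right\}\to0.
$$

The first entry gives HOP's (A4), and the second is the price of doing without it. The diverging factor in Theorem 3.2(c) cannot be removed uniformly over the class (Appendix A.6).

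**Remark 3.6 (Extrapolation Creates the Cost).** In HOP's main-effects model, write $(1,x)=\sum_{a\in\mathcal A}\alpha_a(1,a)$. Then $\phi(m)=g(\sum_a\alpha_ag^{-1}(m_a))$. If $x\notin\mathcal A$, at least two coefficients are nonzero. The corresponding mixed derivative is nonzero for the exponential link, and for the sigmoid link unless $G(x,\theta^0)=1/2$. Part (c) therefore applies to untested configurations in a fully randomized experiment.

**Remark 3.7 (Identification).** Condition (I) cannot simply be deleted. Let $\mathcal B=[-1,1]$, let the only logged configuration have link $t^2$, and let the target have link $t$. Change $\theta^*$ from $1$ to $-1$ on a set of probability $\epsilon^2/4$. This change has norm $\epsilon$ and moves the target by $\epsilon^2/2$. It affects neither $\Lambda^*$ nor the law of any run.

**Remark 3.8 (Harness Selection).** HOP's Corollary 3.4 and Remark 3.6 use only root-$n$ consistency of finitely many estimates. Applying Theorem 3.2(a) to each metric gives their conclusions for Re-HOP with arbitrary fits.

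## 4 Conclusion

When tasks can be repeated, a consistent learner and a vanishing fraction of additional runs give the same inference as the true nuisance functions. For slow learners, that fraction must dominate $\delta^2+\epsilon^2\log(1/\epsilon)$, and this threshold can be reached without knowing either error. The results require that a task's context can be restored and that its conditional law stays fixed. As in HOP, the configuration space is fixed, and our constants depend on it.

## Reproducibility Statement

This paper is theoretical and reports no experiments. Appendix A contains the proofs.

## A Supplementary Materials for Section 3.4

Constants $c,C>0$ may change between lines. They depend only on the fixed quantities in the assumptions.

### A.1 Lemma A.1 and the Proof

Let $\mathcal K$ be the compact set of pairs $(\nu,\theta)$, with $\nu$ a probability vector, that satisfy (A2) and (I). Put $z(\nu,\theta)=(\nu_a,\nu_aG(a,\theta))_a$ and $\mathcal Z=z(\mathcal K)$.

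**Lemma A.1 (Smooth Representation).** *For each $x$ there is a compactly supported $C^2$ function $\Phi_x$ with the following properties. Let $(\nu,\theta)\in\mathcal K$, $z=z(\nu,\theta)$ and $\eta^*=(\theta,\mathcal I(\nu,\theta))$. Then*

$$
\Phi_x(z)=G(x,\theta),\qquad\nabla\Phi_x(z)=\nabla\Psi_{x,\eta^*}.\tag{7}
$$

*For $\eta=(t,\Lambda)\in\mathcal N$, put $h=|t-\theta|$ and $w=|\eta-\eta^*|$. Then $f_{x,\eta}$ has Hessian bounded by $C$, and*

$$
|f_{x,\eta}(z)|\le Chw,\quad|\nabla f_{x,\eta}(z)|\le Cw,\quad|V_{1,\eta}(z)|\asymp h,\quad|V_{2,\eta}(z)|\asymp w.\tag{8}
$$

*Proof.* For general $z=(\nu,y)$, define the $C^2$ map

$$
H(z,t)=2\sum_aG_\theta(a,t)\{\nu_aG(a,t)-y_a\}.
$$

On the compact set $\mathcal K'=\{(z(\nu,\theta),\theta):(\nu,\theta)\in\mathcal K\}$, we have $H=0$ and $\partial_tH=\mathcal I(\nu,\theta)$. Thus $(z,t)\mapsto(z,H(z,t))$ is a local diffeomorphism at each point of $\mathcal K'$. It is injective on $\mathcal K'$, because by (I) the vector $z(\nu,\theta)$ determines $\theta$.

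It is therefore injective near $\mathcal K'$. Otherwise, pairs of distinct points with equal images would accumulate at one point of $\mathcal K'$, contradicting local injectivity. Inverting at $(z,0)$ gives a $C^2$ map $\vartheta$ near $\mathcal Z$ with $H(z,\vartheta(z))=0$ and $\vartheta(z(\nu,\theta))=\theta$. On $\mathcal Z$, implicit differentiation gives

$$
\partial_{y_a}\vartheta=2\mathcal I(\nu,\theta)^{-1}G_\theta(a,\theta),\qquad\partial_{\nu_a}\vartheta=-G(a,\theta)\,\partial_{y_a}\vartheta.
$$

Multiply $G(x,\vartheta(z))$ by a smooth cutoff that equals one near $\mathcal Z$ and has compact support in the domain of $\vartheta$. This defines $\Phi_x$ and proves (7) and the Hessian bound.

The coefficients of $\Psi_{x,\eta}$ are Lipschitz in $\eta\in\mathcal N$, so (7) gives the gradient bound. Next,

$$
f_{x,\eta}(z)=G(x,\theta)-G(x,t)-\sum_a\nu_ab_a(\eta)\{G(a,\theta)-G(a,t)\}.
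$$

Substitute $b_a(\eta)=b_a(\eta^*)+O(w)$ and $G(a,\theta)-G(a,t)=G_\theta(a,\theta)^\top(\theta-t)+O(h^2)$. The linear terms cancel because $\sum_a\nu_ab_a(\eta^*)G_\theta(a,\theta)=G_\theta(x,\theta)$. What remains is $O(hw)$.

The coordinates of $V_{1,\eta}(z)$ are $\nu_a\{G(a,\theta)-G(a,t)\}$. Hence $|V_{1,\eta}(z)|\le Ch$, and (I) gives $c_Ih^2\le Ch|V_{1,\eta}(z)|$. The matrix block of $V_{2,\eta}(z)$ is $\mathcal I(\nu,\theta)-\Lambda+O(h)$. Together these prove the last two claims. ∎

### A.2 Proposition A.2 and the Proof

Fix a task, write $z=z(s)$, and take all expectations conditionally on it.

**Proposition A.2 (One Audit).** *Let $V$ be affine with coefficients bounded by $C$, and put $u=|V(z)|$. Suppose $f$ is $C^2$ with Hessian bounded by $C$, and that $|f(z)|\le Cbu$ and $|\nabla f(z)|\le Cu$ for some $b\ge0$. For $\lambda\in(0,1]$ and $J\ge1$, the output $D$ and rerun count $N$ of Algorithm 1 satisfy*

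$$
\mathbb ED=f(z),\qquad\mathbb ED^2\le\frac C\lambda\left(Jb^2+u^2+\frac1K\right),\qquad\mathbb EN\le C\lambda\left(1+\frac{Ku^2}J\right).\tag{9}
$$

*Proof.* **Step 1: The multilevel estimate.** We have $\mathbb E|Y|^q\le C$. Clipping at $\sqrt k$ changes the mean of $Z$ by at most $C/\sqrt k$. The clipped vector has second moment at most $C$ and fourth moment at most $Ck$. Expanding the fourth moment of an average gives

$$
\mathbb E|\bar Z_k-z|^4\le Ck^{-2}.\tag{10}
$$

Taylor's theorem then yields $\mathbb E\{f(\bar Z_k)-f(z)\}^2\le C(u^2/k+k^{-2})$.

Let $A=(\bar Z_k'+\bar Z_k'')/2$. Expanding at $A$ and at $z$, respectively,

$$
\big|f(A)-\tfrac12\{f(\bar Z_k')+f(\bar Z_k'')\}\big|\le C|\bar Z_k'-\bar Z_k''|^2,
$$

$$
|f(\bar Z_{2k})-f(A)|\le Cu|\bar Z_{2k}-A|+C|\bar Z_{2k}-z|^2+C|A-z|^2.
$$

The vector $\bar Z_{2k}-A$ averages $2k$ i.i.d. terms of norm at most $|Y|\mathbf 1\{|Y|>\sqrt k\}$. Its second moment is therefore at most

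$$
k^{-1}\mathbb E[Y^2;|Y|>\sqrt k]+\big(\mathbb E[|Y|;|Y|>\sqrt k]\big)^2\le Ck^{-q/2}.
$$

With (10), this gives $\mathbb E\Delta_k^2\le C(u^2k^{-q/2}+k^{-2})$.

In particular, $\sum_l\mathbb E|\Delta_{2^lK}|<\infty$. The means $\mathbb E\Delta_k=\mathbb Ef(\bar Z_{2k})-\mathbb Ef(\bar Z_k)$ telescope, so $\mathbb E\Xi_K=f(z)$. Since $\beta<q/2\le2$, summing $\mathbb E\Delta_{2^lK}^2/\mathsf p_l$ gives

$$
\mathbb E\Xi_K^2\le C(b^2u^2+u^2/K+K^{-2}).\tag{11}
$$

Since $\beta>1$, the expected cost of $\Xi_K$ is at most $CK$.

**Step 2: The screening weight.** Generate all screening batches in advance, independently of $\xi$ and $\Xi_K$. The $\pi_j$ are nonincreasing, so

$$
D=\frac{\mathbf 1\{\xi\le\lambda\pi_J\}}{\lambda\pi_J}\,\Xi_K.
$$

Hence $\mathbb ED=f(z)$ and $\mathbb ED^2=\lambda^{-1}\mathbb E\Xi_K^2\,\mathbb E\pi_J^{-1}$.

We always have $\pi_J^{-1}\le K$. Suppose $u>0$, and let $B_j$ be the event $|\bar V^{(j)}-V(z)|>u/2$. The Marcinkiewicz–Zygmund inequality gives $\Pr(B_j)\le C(2^ju^2)^{-q/2}$. Also,

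$$
\max_j\frac1{|\bar V^{(j)}|^2+2^{-j}}\le\frac4{u^2}+\sum_{j:\,2^j>u^{-2}}2^j\mathbf 1_{B_j}.
$$

Because $q>2$, the expectation of the sum is at most $C/u^2$. As $u$ is bounded, it follows that $\mathbb E\pi_J^{-1}\le CJ/u^2$.

Use this bound for the first term of (11), which vanishes if $u=0$. Use $\pi_J^{-1}\le K$ for the other two terms. This proves the second claim in (9).

**Step 3: The cost.** We have $\mathbb E\pi_{j+1}\le K^{-1}+C(u^2+2^{-j})/J$. Thus

$$
\mathbb EN\le C\lambda\sum_{j=0}^J2^j\,\mathbb E\pi_j\le C\lambda(1+Ku^2/J).\qquad∎
$$

For $J=J(\lambda)$ we have $\lambda K\asymp J\asymp\log(e/\lambda)$, and (9) becomes

$$
\mathbb ED^2\le C\left(\frac{Jb^2+u^2}\lambda+\frac1J\right),\qquad\mathbb EN\le C(\lambda+u^2).\tag{12}
$$

### A.3 Proof of Theorem 3.2

*Proof.* Suppress $x$. Write $z_i=z(S_i)$, $\hat\psi_i=\psi(W_i;\hat\eta_i)$ and $\psi_i^*=\psi(W_i;\eta^*)$. Let $Z_i$ encode the logged run. Denote clipping to $[n^{-1/2},1]$ by $[\,\cdot\,]$, and put

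$$
u_k=\frac1n\sum_i|V_{k,i}(z_i)|^2,\qquad\omega_n^*=\omega\big(\sqrt{[u_1]},\sqrt{[u_2]}\big).
$$

Note that $u_1\le u_2\le C$, so $u_k\le C[u_k]$. Apply (8) and Markov's inequality within each fold, conditionally on its training data. Under (b), this gives $u_2=o_P(1)$. Under (c), it gives $u_1=O_P(\epsilon_n^2)$ and $u_2=O_P(\delta_n^2)$.

**Step 1: The pilot has the right order.** Proposition A.2 applies to $f=|V_{k,i}|^2$ with $b=u$. By (12),

$$
\mathbb E[\tilde u_k\mid\mathcal D]=u_k,\qquad\operatorname{Var}(\tilde u_k\mid\mathcal D)\le C(n^{-1/2}u_k+n^{-1}).
$$

Hence $\mathbb E[\hat u_k\mid\mathcal D]\le C[u_k]$. For $B\ge2$, the event $\hat u_k<[u_k]/B$ requires both $u_k>Bn^{-1/2}$ and $\tilde u_k<u_k/2$. By Chebyshev's inequality, its conditional probability is at most $C/B$. Thus $\hat u_k/[u_k]$ and its reciprocal are $O_P(1)$.

The functions $\kappa$ and $u\mapsto u\log(e/u)$, the latter on $(0,1]$, are nondecreasing. Each changes by at most a factor $B$ when its argument does. Consequently, $\hat\lambda/\kappa(\omega_n^*)$ and its reciprocal are $O_P(1)$.

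Put $\gamma_n=\omega_n^*/\hat\lambda$. Then $\gamma_n=O_P(1)$ for arbitrary fits. Under (b), both $\gamma_n$ and $\hat\lambda$ are $o_P(1)$.

**Step 2: Counting reruns.** By (12), the conditional expected cost of the pilot is at most $C(\sqrt n\log n+nu_2)\le Cn\omega_n^*$. Let $\mathcal G$ be generated by the log and the pilot. Given $\mathcal G$, the final audits cost at most $Cn(\hat\lambda+u_2)$ in expectation. Therefore $R=O_P(n\kappa(\omega_n^*))$, which proves all three claims about $R$.

**Step 3: The error decomposition.** Equations (3) and (7) give

$$
\hat\psi_i+D_i-\psi_i^*=\underbrace{-\nabla f_i(z_i)^\top(Z_i-z_i)}_{\chi_i}+\{D_i-f_i(z_i)\}.\tag{13}
$$

Within a fold, given its training data, the $\chi_i$ are independent and centered. By (8), their second moments are at most $C\|\hat\eta_i-\eta^*\|^2$. Thus $n^{-1/2}\sum_i\chi_i$ and $n^{-1}\sum_i\chi_i^2$ are $O_P(1)$, and they are $o_P(1)$ under (b).

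Given $\mathcal G$, the variables $D_i-f_i(z_i)$ are independent and centered. We have

$$
J(\hat\lambda)[u_1]\le C[u_1]\left\{\log\frac e{[u_1]}+\log\frac{[u_1]}{\hat\lambda}\right\}\le C\omega_n^*(1+\gamma_n).
$$

Apply (12) with $b=|V_{1,i}(z_i)|$, as (8) permits. This gives

$$
\frac1n\sum_i\mathbb E[D_i^2\mid\mathcal G]\le C\{\gamma_n+\gamma_n^2+1/J(\hat\lambda)\}.
$$

The right side is $O_P(1)$, and it is $o_P(1)$ under (b). By conditional Markov inequalities, the same holds for $n^{-1/2}\sum_i\{D_i-f_i(z_i)\}$ and $n^{-1}\sum_i\{D_i-f_i(z_i)\}^2$.

**Step 4: Conclusions.** All terms are integrable because $\hat\lambda\ge n^{-1/2}$. Since $\mathbb E\psi_i^*=\mu$, averaging (13) proves (a) and (6). The central limit theorem for the i.i.d. $\psi_i^*$, together with $R=o_P(n)$, gives the normal limit.

Finally, under (b) the empirical mean square of (13) tends to zero. The sample standard deviations of the corrected and oracle scores therefore differ by $o_P(1)$. This proves $\tilde\sigma_x^2\to\sigma_x^2$ in probability. ∎

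### A.4 Proof of Corollary 3.3

*Proof.* We use universal consistency of the partitioning estimate (Györfi et al., 2002, Theorem 4.2). In $\mathbb R^{d'}$, average the responses within cubes of side $b_n$, where $b_n\to0$ and $nb_n^{d'}\to\infty$. The expected squared $L^2(P_0)$ error then tends to zero for every law with a square-integrable response.

Apply this to each coordinate of $Z$ on each training set. Replace the estimate by a measurably chosen nearest point of the compact set $\mathcal Z$, which at most doubles its error. The map $z(\nu,\theta)\mapsto(\theta,\mathcal I(\nu,\theta))$ is continuous on $\mathcal Z$ by the proof of Lemma A.1. It is therefore bounded and uniformly continuous. Applying it gives an $L^2$-consistent fit with values in $\mathcal N$. ∎

### A.5 Information Bounds for Adaptive Reruns

We first study an auxiliary experiment. Each task has a label $v\in[-\frac12,\frac12]^2$. Given the label, its observations $O_1,O_2,\dots$ are i.i.d. with law

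$$
Q_v(o)=\tfrac14(1+v^\top o),\qquad o\in\{(\pm1,0),(0,\pm1)\}.
$$

The first observation of each task is free. Write $Q=Q_0$.

Let $\Pi$ be a finitely supported prior that is invariant under changing the sign of either coordinate. For $0\le\tau\le1/2$, put

$$
\varsigma(v)=\operatorname{sign}(v_1v_2),\qquad\Pi_\tau=(1+\tau\varsigma)\Pi,\qquad M_t=\mathbb E_\Pi[\varsigma(v)\mid O_1,\dots,O_t],
$$

with $\operatorname{sign}(0)=0$. Every $\Pi_\tau$ has mean zero and the same coordinate second moments as $\Pi$. Symmetry also gives $M_1=0$.

**Lemma A.3 (Reduction to One Task).** *Suppose $\mathbb E_\Pi M_N^2\le\iota\,\mathbb E_\Pi N$ for every integrable stopping time $N\ge1$ of $(O_t)$. Let $\mathbb P_\tau$ be the law of a procedure's transcript when the $n$ labels are i.i.d. from $\Pi_\tau$. If $\mathbb E_0R\le r$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_\tau)\le5\tau^2\iota r$.*

*Proof.* If $N\equiv1$, then $M_N=0$. Otherwise $\Pr(N\ge2)\ge1/4$, because $O_1$ is uniform on four points. In both cases,

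$$
\mathbb E_\Pi M_N^2\le5\iota\,\mathbb E_\Pi(N-1).
$$

Let $N_i$ count the observations of task $i$. Condition on the private randomness and on the complete sequences of all other tasks. Then $N_i$ is a stopping time for task $i$, so the preceding bound applies. Optional stopping also gives $\mathbb E_0M_{i,N_i}=0$.

The likelihood ratio of the transcript is $\prod_i(1+\tau M_{i,N_i})$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\tau)\le\tau^2\sum_i\mathbb E_0M_{i,N_i}^2\le5\tau^2\iota r.\qquad∎
$$

The next lemma is the source of the logarithm. Its first bound controls all scales together by a single multiple of the sampling cost.

**Lemma A.4 (A Stopping Inequality Across Scales).** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d., centered and bounded by one in absolute value. Suppose they are adapted to a filtration and each is independent of the past. Put $k_j=4^j$ and $L_t^j=\prod_{l\le t}(1+2^{-j}\zeta_l)$ for $j\ge1$. There is a universal $C$ such that, for every stopping time $N\ge1$,*

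$$
\sum_{j\ge1}k_j\,\mathbb E[L_{k_j}^j;N>k_j]\le C\,\mathbb EN,\qquad\mathbb E(L_{N\wedge k_j}^j-1)^2\le C4^{-j}\,\mathbb EN.\tag{14}
$$

*Proof.* Set $a_j=k_j\mathbb E[L_{k_j}^j;N>k_j]$ and $b_j=k_j\Pr(N>k_j)$. Then $a_1\le4$ and $\sum_jb_j\le\frac43\mathbb EN$.

Let $\Sigma=\sum_{l\le k_i}\zeta_l$. The inequalities $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$ give

$$
(L_{k_i}^j)^2\le\exp(2^{1-j}\Sigma),\qquad\exp(2^{-i}\Sigma)\le eL_{k_i}^i.
$$

Consequently,

$$
(L_{k_i}^{i+1})^2\le eL_{k_i}^i,\qquad(L_{k_i}^j)^2\le1+eL_{k_i}^i\quad(j>i).\tag{15}
$$

The martingale property, Cauchy–Schwarz and (15) yield

$$
a_{i+1}\le4k_i\,\mathbb E[L_{k_i}^{i+1};N>k_i]\le4\sqrt{ea_ib_i}\le\tfrac12a_i+8eb_i.
$$

Sum over a finite range of $i$ and rearrange. This gives $\sum_ia_i\le8+16e\sum_ib_i$, which proves the first claim.

For the second claim, orthogonality of martingale increments gives

$$
\mathbb E(L_{N\wedge k_j}^j-1)^2\le4^{-j}\sum_{t<k_j}\mathbb E[(L_t^j)^2;N>t].
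$$

Each term with $t<4$ is at most $e$. For $k_i\le t<k_{i+1}$ with $1\le i<j$, use $(1+4^{-j})^{t-k_i}\le e$ and (15):

$$
\mathbb E[(L_t^j)^2;N>t]\le e\,\mathbb E[(L_{k_i}^j)^2;N>k_i]\le e(b_i+ea_i)/k_i.
$$

There are $3k_i$ such terms. Summing over $i$ and applying the first claim completes the proof. ∎

**Lemma A.5 (Two Priors).** *Let $0<\epsilon\le\delta\le1$. There are two priors with the symmetry above such that*

$$
\mathbb Ev_1^2\le\delta^2/4,\qquad\mathbb Ev_2^2\le\epsilon^2/4,\qquad\mathbb E|v_1v_2|\ge\epsilon\delta/16.
$$

*The hypothesis of Lemma A.3 holds with $\iota=\epsilon^2$ for the first, and with $\iota=C\delta^2/\log(e/\delta)$ for the second.*

*Proof.* **One scale.** Take $v$ uniform on $(\pm\delta/2,\pm\epsilon/2)$. The likelihood factors across coordinates, since $1+v^\top o=(1+v_1o_1)(1+v_2o_2)$. Hence $|M_t|\le|M_t'|$, where $M_t'$ is the posterior mean of $\operatorname{sign}(v_2)$.

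Each observation changes the log odds of this sign by at most $\log\frac{1+\epsilon/2}{1-\epsilon/2}\le2\epsilon$. Since $M_t'$ is the hyperbolic tangent of half the log odds, it is a martingale starting at zero with increments at most $\epsilon$. Thus $\mathbb EM_N^2\le\epsilon^2\mathbb EN$.

**Many scales.** Put $J=\max\{1,\lfloor\log_2(1/\delta)\rfloor\}$ and $\alpha=\delta^2/(16J)$, so that $\alpha4^J\le1/4$. Draw $u$ uniformly from $(\pm1,\pm\epsilon/\delta)$. Set $v=2^{-j}u$ with probability $\alpha4^j$ for $j=1,\dots,J$, and set $v=0$ otherwise. The mass at zero is at least $2/3$. The three moments equal $\delta^2/16$, $\epsilon^2/16$ and $\epsilon\delta/16$.

Define $L_t^{j,u}$ as in Lemma A.4, with $\zeta_l=u^\top O_l$ under $Q$. Let $\bar L_t$ be the likelihood ratio of the mixture relative to $Q$. Then $M_t=B_t/\bar L_t$, where

$$
B_t=\sum_{j=1}^J\alpha4^j\cdot\frac14\sum_u\varsigma(u)(L_t^{j,u}-1).
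$$

Since $\bar L_t\ge\max\{2/3,|B_t|\}$,

$$
\mathbb E_\Pi M_N^2=\mathbb E_Q[B_N^2/\bar L_N]\le\mathbb E_Q\min\{2B_N^2,|B_N|\}.
$$

Write $B_N=B'+B''$, where $B'$ replaces each $L_N^{j,u}$ by $L_{N\wedge k_j}^{j,u}$. Considering which of $|B'|$ and $|B''|$ is larger shows that

$$
\min\{2B_N^2,|B_N|\}\le8(B')^2+2|B''|.
$$

Minkowski's inequality and the second bound in (14) give

$$
\mathbb E_Q(B')^2\le C\Big(\alpha\sum_{j\le J}2^j\Big)^2\mathbb E_QN\le C\alpha\,\mathbb E_QN.
$$

Optional stopping for nonnegative martingales gives

$$
\mathbb E_Q|L_N^{j,u}-L_{N\wedge k_j}^{j,u}|\le2\,\mathbb E_Q[L_{k_j}^{j,u};N>k_j].
$$

The first bound in (14) therefore yields $\mathbb E_Q|B''|\le C\alpha\,\mathbb E_QN$. Finally, $\mathbb E_QN\le\frac32\mathbb E_\Pi N$, so we may take $\iota=C\alpha$. ∎

### A.6 Proof of Theorem 3.5

*Proof.* Write $\rho=\rho(\epsilon,\delta,r)$ and $\bar\psi^*=n^{-1}\sum_i\psi(W_i;\eta^*,x)$.

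**Step 1: Upper bounds.** If $\rho=\epsilon\delta$, use the uncorrected score at $\eta^0$. By (8), $\mathbb E|f_i(z_i)|\le C\epsilon\delta$ and $\mathbb Ef_i(z_i)^2\le C\delta^2$.

Otherwise, add $\mathrm{Audit}_i(f_{x,i},V_{2,i},\lambda,J)$ to each score, with

$$
J=\lceil\log_2(2/\delta^2)\rceil,\qquad\lambda=r/(C_1n).
$$

For a large constant $C_1\ge1$, (9) shows that the expected cost is at most $r$. It also shows that the audits contribute mean squared error at most $C(J\epsilon^2+\delta^2)/r\le C\rho^2$.

In either case, (13) gives

$$
\big(\mathbb E(\check\mu-\bar\psi^*)^2\big)^{1/2}\le C(\delta/\sqrt n+\rho).
$$

This proves all the upper bounds and the sufficiency in (b).

**Step 2: Embedding the auxiliary experiment.** Let $Y$ take values in $\{\underline y,\bar y\}$. The conditional law of $(X,Y)$ is then an affine function of $z=(\nu,y)$.

Since $|\mathcal A|=p$ and $\Lambda^0$ is invertible, $t\mapsto(G(a,t))_{a\in\mathcal A}$ is a local diffeomorphism at $\theta^0$. Hence every conditional law near the reference law, with $X\in\mathcal A$, belongs to the model. Put $m_a^0=G(a,\theta^0)$.

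Because $G_\theta(x,\theta^0)\ne0$, some $a\in\mathcal A$ has $\partial_a\phi(m^0)\ne0$. Choose another $a'\in\mathcal A$ and a small constant $c_0>0$. For a label $v$, set

$$
\nu_a=\nu_a^0+c_0v_1,\quad\nu_{a'}=\nu_{a'}^0-c_0v_1,\quad y_a=\nu_am_a^0+c_0v_2,\quad y_{a'}=\nu_{a'}m_{a'}^0,
$$

and leave the other coordinates unchanged. This is affine in $v$. The only conditional mean that moves is $m_a=m_a^0+c_0v_2/(\nu_a^0+c_0v_1)$.

Let $\theta(v)$ and $\eta(v)$ be the resulting nuisance values, and put $\Gamma(v)=G(x,\theta(v))$. Then

$$
\partial_1\partial_2\Gamma(0)=-c_0^2\,\partial_a\phi(m^0)/(\nu_a^0)^2\ne0.
$$

For sufficiently small $c_0$, the laws are valid on $[-2,2]^2$, and throughout this square

$$
|\partial_1\partial_2\Gamma|\ge c,\quad|\eta(v)-\eta^0|\le\tfrac12(|v_1|+|v_2|),\quad|\partial_2\Gamma|\ge c,\quad|\theta(v)-\theta^0|\le|v_2|.\tag{16}
$$

A run with label $v$ can be simulated from $O\sim Q_v$ by drawing from the law with label $2O$. This is valid because the law is affine in the label and $\mathbb E[2O]=v$.

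**Step 3: Passing from priors to laws in the class.** Take either prior from Lemma A.5. By symmetry and (16),

$$
g_\tau:=|\mathbb E_{\Pi_\tau}\Gamma-\mathbb E_\Pi\Gamma|=\frac\tau4\left|\mathbb E_\Pi\int_{-|v_1|}^{|v_1|}\int_{-|v_2|}^{|v_2|}\partial_1\partial_2\Gamma\right|\ge c\tau\epsilon\delta.
$$

Here the mixed derivative has constant sign, being continuous and nonzero.

Let $S$ be uniform on $[0,1]$, and divide this interval into $H$ equal cells. Take a deterministic list of $H$ labels from the support of $\Pi$ whose empirical law tends to $\Pi_\tau$ as $H\to\infty$. Assign the list to the cells by a uniform random permutation. For large $H$, every resulting law lies in $\mathcal P(\epsilon,\delta)$, by (16) and the slack in Lemma A.5. Its target does not depend on the permutation and tends to $\mathbb E_{\Pi_\tau}\Gamma$.

With $n$ fixed, the joint law of the sampled contexts and their labels converges in total variation to $(\mathrm{Unif}\otimes\Pi_\tau)^{\otimes n}$. The same construction applies at $\tau=0$. An $r$-procedure still has expected cost at most $r$ in the limit: pass to the limit in $\mathbb E(R\wedge B)$ and then let $B\to\infty$. In the limit the contexts are independent of the labels, so they count as private randomness.

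Choose $\tau=\min\{1/2,(10\iota r)^{-1/2}\}$. By Lemma A.3 and Pinsker's inequality, the two limiting transcript laws are within total variation $1/2$. Under one of them, the estimation error is therefore at least $g_\tau/2$ with probability at least $1/4$. Returning to large finite $H$ gives

$$
\sup_PP(|\check\mu-\mu(x)|\ge g_\tau/3)\ge1/4.
$$

The two priors give, respectively,

$$
g_\tau\ge c\min\{\epsilon\delta,\ \delta/\sqrt r\},\qquad g_\tau\ge c\min\big\{\epsilon\delta,\ \epsilon\sqrt{\log(e/\delta)/r}\big\}.
$$

Since $\epsilon^2\log(\delta^2/\epsilon^2)\le\delta^2$, the larger bound is at least $c\rho$. Thus, for every $r\ge0$ and every $r$-procedure,

$$
\sup_{P\in\mathcal P(\epsilon,\delta)}P\big(|\check\mu-\mu(x)|\ge c\rho\big)\ge\tfrac14.\tag{17}
$$

The same bound holds for estimating $b(P)=\mu(x)-\mathbb E_P\psi(W;\eta^0,x)$. Indeed, the subtracted term is affine in the mean label, which is zero under every $\Pi_\tau$.

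**Step 4: The parametric term.** Compare the constant labels $0$ and $(0,n^{-1/2}/2)$. Both laws lie in the class, and by (16) their targets differ by at least $cn^{-1/2}$. Each observation contributes Kullback–Leibler divergence at most $1/(4n)$. The transcript divergence is thus at most $(n+r)/(4n)\le1/2$. The same testing argument gives error at least $cn^{-1/2}$ with probability at least $1/4$. Together with (17), this proves (a).

**Step 5: Necessity in (b).** Suppose (6) holds uniformly. By (8) and (13), the difference $\psi(W;\eta^*,x)-\psi(W;\eta^0,x)$ has variance at most $C\delta_n^2=o(1)$. Therefore

$$
\check\mu-\frac1n\sum_i\psi(W_i;\eta^0,x)=b(P)+o_P(n^{-1/2})
$$

uniformly. The bound (17) for $b(P)$ forces $\sqrt n\rho\to0$.

This argument also shows that the diverging factor in Theorem 3.2(c) is necessary. Suppose $\epsilon_n\ge n^{-1/4}$, $\delta_n\to0$, and a procedure satisfies both (6) and $R=O_P(n\omega(\epsilon_n,\delta_n))$ uniformly. Stop it at $r_n=Bn\omega(\epsilon_n,\delta_n)$ reruns. For a large constant $B\ge1$, this changes its output with probability at most $1/8$. But $\sqrt n\rho\ge B^{-1/2}$, which contradicts (17) for $b(P)$.

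**Step 6: Known assignment.** Choose a vector $\dot m$ with $\dot m^\top\nabla^2\phi(m^0)\dot m\ne0$. Replace the embedding in Step 2 by

$$
\nu=\nu^0,\qquad m=m^0+c_0(v_1+v_2)\dot m.
$$

The law is again affine in $v$, and the first two bounds in (16) hold for small $c_0$. When $\delta=\epsilon$, these are all that Steps 3 and 5 use. The two laws in Step 4 already have $\nu=\nu^0$.

Finally, a run at a chosen $a\in\mathcal A$ can be simulated by rerunning until $X=a$. This multiplies the expected budget by at most $1/\min_{a\in\mathcal A}\nu_a^0$, which changes only the constants in the lower bounds. This proves (c). ∎
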